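# THE NUMBER OF SCALES THAT 1-DIMENSIONAL $L^1TV$ MINIMIZATION FINDS IN INDEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many minimizers are needed to solve the discrete one-dimensional $L^1TV$ problem for all $\lambda>0$ when the $n$ data are independent and identically distributed. For a continuous distribution and a free boundary, this number divided by $\sqrt n$ converges in law along even $n$ and along odd $n$. We describe both limits and prove that they differ, the mean being strictly larger for odd $n$. For a continuous distribution and a fixed boundary, the mean is $n/12+O(\sqrt n)$. For binary data and a free boundary, it is asymptotic to $\Gamma(2/3)\,n^{1/3}$ for a fair coin and is logarithmic for a biased one. For continuous data, we also find in closed form the limiting probability that some minimizer jumps at a given place far from a free boundary.

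## 1. Introduction

In this paper, we study the discrete $L^1TV$ problem

$$\min_{u\in\mathbb R^n}\Big\{G_1(u)\equiv\sum_{i=1}^{n-1}|u_{i+1}-u_i|+\lambda\sum_{i=1}^n|f_i-u_i|\Big\}\tag{1}$$

for all $\lambda>0$ at once, when $f_1,\dots,f_n$ are independent with a common distribution function $F$. The boundary is free unless we say that it is fixed ($u_1=f_1$, $u_n=f_n$).

Moon and Asaki [12] follow the minimizers of (1) by moving and merging clusters of equal values. They call $h=2/\lambda$ the *scale*, and they read the scales of a signal from its *signature*, the variation of the minimizer as a function of $h$. The signature is a step function. We call $h$ *critical* if the signature drops there, and we write $K_n$ for the number of critical scales. A smallest list containing a minimizer for every $\lambda$ has $K_n+1$ members.

The time trials in [12] record, without analysis, the number of solutions found for random signals. At length 5120 the averages range from about 6 to about 418, depending on the setting. We therefore ask how many scales pure noise has. There are four different answers.

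| Data | Boundary | $\mathbb E K_n$ | Theorem |
|---|---|---|---|
| continuous $F$ | fixed | $n/12+O(\sqrt n)$ | 5.1 |
| continuous $F$ | free | $\sim c_0\sqrt n$ for even $n$, $\sim c_1\sqrt n$ for odd $n$, with $0<c_0<c_1$ | 4.1 |
| fair coin | free | $\sim\Gamma(2/3)\,n^{1/3}$ | 6.1 |
| coin with fixed odds $\rho>1$ | free | $\log_\rho n+O(1)$ | 6.1 |

The second line is our main result, and there we find the whole limit law. It shows that $\mathbb EK_n/\sqrt n$ has no limit: adding one sample changes the expected number of solutions by a fraction that does not tend to zero. The informal reason is that a cluster moves only at scales in a residue class fixed by the parity of its length. At scales of order $\sqrt n$, too few clusters remain for the parity of $n$ to be forgotten.

Earlier bounds on the length of such solution paths concern the worst case. For quadratic fidelity there are at most $n-1$ merging events [8], and there can be of order $n^2$ events when the edges are weighted [2]. Lu [11] gives polynomial bounds for piecewise linear fidelities. For (1), the integrality of the effective cluster sizes in [12] gives $K_n=O(n)$. Probabilistic work on total variation denoising includes threshold selection under noise [16], the renewal structure of the Brownian taut string [17], and limit distribution theory [18]. To our knowledge, the order of $K_n$ for random data has not been determined before.

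Several of our tools are known. The reduction to binary problems is in [3, 4], and the recursion in Lemma 2.2 is the usual dynamic program [10]. Each binary problem is a random field Ising chain at zero temperature, for which ground state calculations go back to [5]. Its description by the $h$-extrema of Neveu and Pitman [13] appears in [6]. Our bars are a version, with boundary terms, of the bars of persistent homology, which are studied for Brownian motion in [1]. The new work lies in treating all levels together and in following the parities, which the Brownian limit alone does not see.

In Section 2 we characterize the critical scales. In Section 3 we give exact formulas at a fixed $\lambda$. In Section 4 we prove the main result. In Sections 5 and 6 we treat fixed boundaries and binary data. In Section 7 we compare with the trials of [12], and in Section 8 we conclude.

## 2. Properties of the critical scales

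Let $V(h)=\min_u G_1(u)/\lambda$. This function is concave and piecewise linear, and its slope is half the signature. So the critical scales are the kinks of $V$.

**Definition 2.1.** For a level $v\in\mathbb R$, let $\varepsilon_i^v=1$ if $f_i\le v$ and $\varepsilon^v_i=-1$ otherwise. The *walk* at level $v$ is $S^v_j=\sum_{i\le j}\varepsilon_i^v$, interpolated linearly on $[0,n]$. A *pattern* $\theta\in\{0,1\}^n$ with $J(\theta)$ jumps has energy

$$\mathcal E_v(\theta)=\tfrac h2J(\theta)+\sum_i\theta_i\varepsilon_i^v+\#\{i:f_i>v\}.$$

We write $V_v(h)$ for the least energy. For a fixed boundary we require $\theta_i=1[f_i>v]$ at $i=1,n$.

**Lemma 2.1.** *The following hold for either boundary condition.*

*(a) A signal $u$ is a minimizer if and only if $1[u>v]$ is optimal at every level $v$. Every optimal pattern arises in this way.*

*(b) A scale $h$ is critical if and only if some $V_v$ has a kink at $h$. In that case there are optimal patterns $\theta,\theta'$ at level $v$ that differ on a single interval and have $J(\theta')<J(\theta)$, and $h$ is an integer.*

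*Proof.* The coarea formula gives $G_1(u)/\lambda=\int\mathcal E_v(1[u>v])\,dv$. For $v\le w$,

$$\mathcal E_v(\theta\vee\theta')+\mathcal E_w(\theta\wedge\theta')\le\mathcal E_v(\theta)+\mathcal E_w(\theta').$$

There are finitely many different level problems. By this inequality, an optimal pattern for one of them extends, upward and downward, to a nested family of optimal patterns. This proves (a) and shows that $V=\int V_v\,dv$. Each $V_v$ is concave, so kinks cannot cancel.

At a kink of $V_v$, take two optimal patterns with different numbers of jumps, and let $\theta$ have more. Consider flipping $\theta$ on each of the maximal intervals where the two differ. The changes in energy are nonnegative and add up to zero, so all of them vanish. One of the flips lowers $J$, necessarily by 1 or 2. Hence $h/2$ or $h$ is an integer. □

In particular, $K_n$ depends only on the ranks of the data. Whenever $F$ is assumed continuous, we may and do take the data uniform on $[0,1]$.

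**Definition 2.2.** Let $g$ be continuous on $[0,T]$. Put $h_c=h/2$ for $c\in\{0,T\}$ and $h_c=h$ otherwise. A point $c$ is a *witness* for $\tau\in(0,T)$ if $g\le g(\tau)$ between $c$ and $\tau$, and $g(\tau)-g(c)\ge h_c$. We call $\tau$ an *$h$-maximum* if it has a witness on each side. We define $h$-minima and their witnesses using $-g$.

**Lemma 2.2.** *Some optimal pattern at level $v$ has $(\theta_j,\theta_{j+1})=(0,1)$ if and only if $j$ is an $h$-maximum of $S^v$. The same holds for $(1,0)$ and $h$-minima.*

*Proof.* Let $\ell_j$ be the least energy on samples $1,\dots,j$ given $\theta_j=1$, minus the least given $\theta_j=0$. Define $\ell'_j$ in the same way from samples $j+1,\dots,n$ and $\theta_{j+1}$. The pairs $00,01,10,11$ have relative costs $0$, $\ell'_j+h/2$, $\ell_j+h/2$, $\ell_j+\ell_j'$. So $01$ is optimal exactly when $\ell_j\ge h/2$ and $\ell'_j\le-h/2$.

We have $\ell_1=\varepsilon_1$ and $\ell_j=\varepsilon_j+\max(-h/2,\min(\ell_{j-1},h/2))$. By induction,

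$$\ell_j-\tfrac h2=\max_{0\le c<j}\ \min\big(\{S_j-S_c-h_c\}\cup\{S_j-S_i:c<i<j\}\big).\tag{2}$$

This is nonnegative exactly when $j$ has a left witness. The mirror image of (2) holds for $-\ell'_j-h/2$. □

**Definition 2.3.** An interval $[a,b]$ is an *$h$-bar* of $g$ if $g$ stays in a strip $[y,y+h]$ on $[a,b]$, and $a$ and $b$ are of two different kinds among the following three:

- an $h$-maximum at which $g=y+h$;
- an $h$-minimum at which $g=y$;
- an end of $[0,T]$ at which $g=y+h/2$.

It is a *boundary bar* if the third kind occurs, and an *interior bar* otherwise.

**Lemma 2.3.** *A scale $h$ is critical if and only if some $S^v$ has an $h$-bar.*

*Proof.* Let $h$ be critical, and let $\theta,\theta'$ be as in Lemma 2.1(b), differing on $\{a+1,\dots,b\}$. A jump of $\theta$ inside this set would be a jump of $\theta'$ in the opposite direction, which Lemma 2.2 forbids. So $\theta$ is constant there, say equal to 1. Since $J(\theta')<J(\theta)$, at least one of $a,b$ lies in $(0,n)$, and $\theta$ jumps at each that does. Equality of the energies gives $S_a-S_b=h$ if both do, and $S_a-S_b=h/2$ otherwise.

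Suppose $b<n$, the other case being symmetric, and let $a\le i<b$. Setting $\theta$ to 0 on $\{i+1,\dots,b\}$ cannot lower the energy, so $S_i\ge S_b$. Setting $\theta'$ to 1 there cannot either, so $S_i\le S_b+h$. By Lemma 2.2, $[a,b]$ is an $h$-bar.

Conversely, suppose that $S^v$ has an $h$-bar but $V_v$ has no kink at $h$. Every optimal pattern then stays optimal at some $h'>h$, so every $h$-extremum is an $h'$-extremum. This is impossible for a boundary bar, whose interior endpoint has no $h'$-witness inside the bar.

For an interior bar with $a$ a maximum, let $c$ and $c'$ be right $h'$-witnesses of $a$ and $b$. Both exceed $b$. If $c<c'$, then $S_c\le S_a-h'<S_b$, which contradicts the choice of $c'$. The case $c'<c$ is the same. If $c=c'$, then $S_a-S_b\ge h'$, again a contradiction. □

Since $S_j\equiv j\pmod 2$, a $k$-bar $[a,b]$ of a walk satisfies

$$k\equiv b-a\pmod 2\quad\text{(interior bar)},\qquad k\equiv2(b-a)\pmod 4\quad\text{(boundary bar)}.\tag{3}$$

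For uniform data, let $R_n=\max S^{1/2}-\min S^{1/2}$. The steps increase with $v$. Hence no fall of $S^v$ exceeds $R_n$ when $v\ge1/2$, and no rise does when $v\le 1/2$. An $h$-extremum needs both a rise and a fall of at least $h/2$. Together with Doob's inequality, this gives

$$K_n\le\text{largest critical scale}\le2R_n,\qquad \mathbb ER_n^2=O(n).\tag{4}$$

## 3. Noise at a fixed λ

**Theorem 3.1.** *Let the boundary be free, fix $\lambda>0$, and put $k=\lceil2/\lambda\rceil$.*

*(a) If $F$ is continuous, then as $j\to\infty$ and $n-j\to\infty$,*

$$\mathbb P(\text{some minimizer has }u_j\ne u_{j+1})\longrightarrow\frac{2k}{k+1}\Big(1-\frac{\pi}{k+1}\cot\frac{\pi}{k+1}\Big).\tag{5}$$

*(b) If $\mathbb E|f_1|<\infty$ and $2/\lambda$ is not an integer, then the expected signature divided by $n$ tends to*

$$\int_{\mathbb R}\frac{2(pq)^k(p-q)^2}{(p^k-q^k)(p^{k+1}-q^{k+1})}\,dv,\qquad p=F(v),\quad q=1-p,$$

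*where the integrand is $1/(k(k+1))$ at $p=1/2$.*

The limit in (5) is asymptotic to $\pi^2\lambda^2/6$ as $\lambda\to0$. By Lemmas 2.1 and 2.2, the events in (5) decrease with the scale. So (5) is the law of the scale at which two neighbors fuse for good.

*Proof.* Put $\rho=p/q$ and $Q_k=1/(1+\rho+\dots+\rho^k)$. By the gambler's ruin formula, the probability that $j$ has a right witness at level $v$ tends to $Q_k$. For a left witness the limit is $\tilde Q_k=\rho^kQ_k$.

(a) A left witness exists exactly when $v\ge U$, and a right witness exactly when $v<U'$, for thresholds $U,U'$ that depend on disjoint sets of data. An upward jump is possible exactly when $U<U'$. The limiting laws of $U$ and $U'$ are continuous, so the probability of this tends to $\int Q_k\,d\tilde Q_k$.

A downward jump is equally likely. The two events are disjoint, since the first needs $f_j<f_{j+1}$ and the second the reverse. The product $Q_k\tilde Q_k$ vanishes at both ends of the range. With $\rho=e^{2w}$ and $N=k+1$, we get

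$$2\int Q_k\,d\tilde Q_k=\int Q_k^2\,d(\rho^k)=4k\int_0^\infty\frac{\sinh^2w}{\sinh^2Nw}\,dw=\frac{4k}{N}\sum_{m\ge1}\frac1{m^2N^2-1}.$$

The last step uses $\sinh^{-2}z=4\sum_{m\ge1} me^{-2mz}$. The partial fraction expansion of the cotangent now gives (5).

(b) At a noncritical scale, all optimal patterns at a given level have the same number of jumps. We count those of the pointwise smallest one. It jumps up at $j$ exactly when $\ell_j\ge h/2$ and $\ell'_j<-h/2$. By (2) and its mirror image, the probability of this tends to $\tilde Q_k\cdot qQ_{k-1}$. Upward and downward jumps alternate, and $2q\tilde Q_kQ_{k-1}$ is the stated integrand. The expected number of jumps is at most $2npq$, so we may integrate over $v$ by dominated convergence. □

## 4. The number of solutions for all λ

We first describe the limits. Let $B$ be a Brownian motion on $[0,1]$, and put $g_x(t)=B_t+xt$. A *rational interval* is a closed subinterval of $[0,1]$ with distinct rational endpoints.

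The concave majorant of $B$ on such an interval is almost surely piecewise linear, and its vertices accumulate only at the endpoints, where the slopes are infinite [7, 14]. We use this in the following form.

**(F)** *Almost surely, for every rational interval $I$, the maximizer of $g_x$ on $I$ is unique for all but countably many $x$. When it is unique, the same point is the unique maximizer for all nearby $x$. The same holds for minimizers.*

Let $\mathcal T$ be the set of points of $(0,1)$ that are strict local extrema of some $g_x$. By (F) it is countable. Given $B$, attach independent fair bits $\xi_\tau$ to the points $\tau\in\mathcal T$. For $e\in\{0,1\}$, put $\xi_0=0$ and $\xi_1=e$.

In imitation of (3), an interior bar $[a,b]$ *produces* the residues $r\in\mathbb Z/4$ with $r\equiv\xi_b-\xi_a\pmod2$. A boundary bar produces the residue $2(\xi_b-\xi_a)$. Let $\mathcal R_e(s)$ be the set of residues produced by the $s$-bars of all the $g_x$ that have endpoints in $\mathcal T\cup\{0,1\}$. Define

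$$L_e=\frac14\int_0^\infty|\mathcal R_e(s)|\,ds,\qquad c_e=\mathbb EL_e.$$

**Theorem 4.1.** *Let $F$ be continuous and the boundary free. As $n\to\infty$ with $n\equiv e\pmod 2$, we have $K_n/\sqrt n\to L_e$ in law and $\mathbb EK_n/\sqrt n\to c_e$. Moreover,*

$$0<c_0<c_1\le\sqrt{2\pi}\,\ln2.$$

We deduce the theorem from four lemmas, proved in the subsections below. Write $S^{[x]}$ for the walk at level $\frac12+\frac{x}{2\sqrt n}$, and put $I_n=nI\cap\mathbb Z$. All maximizers of a walk on $I_n$ have the same parity as the maximum.

**Lemma 4.1.** *Fix a rational interval $I$ and $A>0$. Consider the $x\in[-A,A]$ at which $\max_{I_n}S^{[x]}$ changes parity. Let $\Delta_n$ be the least value of $|\beta-\alpha|/n$, where $\alpha$ and $\beta$ are maximizers just before and just after one such change, and put $\Delta_n=1$ if there is none. Then $1/\Delta_n$ is tight. The same holds for minima.*

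**Lemma 4.2.** *Every sequence of $n$ tending to infinity has a subsequence along which the data, $B$ and the bits can be coupled so that almost surely:*

*(i) $S^{[x]}_{nt}/\sqrt n\to g_x(t)$, uniformly for $t\in[0,1]$ and bounded $x$.*

*(ii) Suppose that $\tau$ is interior to a rational interval $I$ and is the unique maximizer of $g_x$ on $I$ for all $x$ in a compact interval $X$. Then, for large $n$ and all $x\in X$, the maximizers of $S^{[x]}$ on $I_n$ have parity $\xi_\tau$. The same holds for minimizers.*

**Lemma 4.3.** *In this coupling, with $n\equiv e\pmod 2$, the following holds almost surely for all but countably many $s>0$. Let $k_n/\sqrt n\to s$ and $k_n\equiv r\pmod4$. Then, for large $n$, the scale $k_n$ is critical if and only if $r\in\mathcal R_e(s)$.*

**Lemma 4.4.** *We have $0<c_0<c_1\le\sqrt{2\pi}\ln2$.*

*Proof of Theorem 4.1.* Let $\phi_n(s)$ be the fraction of the four integers $4\lfloor s\sqrt n/4\rfloor+\{0,1,2,3\}$ that are critical. Then $K_n/\sqrt n=\int_0^\infty\phi_n$. In the coupling, $\phi_n\to|\mathcal R_e|/4$ almost everywhere, and by (4) the supports of the $\phi_n$ stay bounded. So $K_n/\sqrt n\to L_e$ along a subsequence of any sequence of parity $e$. This proves convergence in law, and (4) gives uniform integrability. □

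### 4.1. Proof of Lemma 4.1

When the level passes $f_i$, the $i$th step changes from $-1$ to $1$. Let $\tilde S$ be the walk at level $f_i$ with that step replaced by 0. The maximum on $I_n$ changes parity exactly when $\tilde S$ has maximizers $\alpha<i\le\beta$ on $I_n$. These are then the maximizers before and after the change.

Fix $i,\alpha,\beta$, and condition on $f_i=v$ with $|2v-1|\le A/\sqrt n$. The other steps are independent with mean $\mu=2v-1$. By the ballot theorem, a walk with drift $\pm\mu$ is positive at times $1,\dots,m+1$ with probability

$$\frac{\mathbb ES_{m+1}^+}{m+1}\le|\mu|+(m+1)^{-1/2}.$$

Hence, for large $n$, it stays weakly on a given side of its start for $m\le n$ steps with probability at most $C(m+1)^{-1/2}$. Here $C$ denotes constants that depend only on $A$.

Put $l=\beta-\alpha$. The $l-1$ nonzero steps between $\alpha$ and $\beta$ form a nonpositive excursion. By the Catalan count, this has probability at most $Cl^{-3/2}$.

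Let $m$ and $m'$ be the numbers of steps of $I_n$ before $\alpha$ and after $\beta$. For fixed $l$, the sum of $(m+1)^{-1/2}(m'+1)^{-1/2}$ over $\alpha$ is bounded. There are $l$ choices of $i$, and $v$ ranges over an interval of length $A/\sqrt n$. For $\eta<1$ we obtain

$$\mathbb P(\Delta_n\le\eta)\le\frac{C}{\sqrt n}\sum_{l\le\eta n}l\cdot l^{-3/2}\le C\sqrt\eta.\qquad\square$$

### 4.2. Proof of Lemma 4.2

By Donsker's theorem, $B_n(t)=S^{[0]}_{nt}/\sqrt n$ converges in law to $B$. For fixed $x$ and $t$, the quantity $(S^{[x]}_{nt}-S^{[0]}_{nt})/\sqrt n$ has mean $xt$ and variance $O(n^{-1/2})$. It is monotone in each variable. So its uniform distance $\delta_n(A)$ from $xt$, over $|x|\le A$ and $t\in[0,1]$, tends to zero in probability.

For rational $I$ and $x$, let $\xi_n^+(I,x)$ and $\xi^-_n(I,x)$ be the parities of the maximum and minimum of $S^{[x]}$ on $I_n$. These bits, together with $B_n$ and the variables $\delta_n(A)$ and $1/\Delta_n$ for all $I$ and integer $A$, form a tight countable family. Pass to a subsequence and apply Skorokhod's theorem, sampling the data conditionally on this family. We obtain (i), limiting bits $\xi^\pm(I,x)$, and $\liminf\Delta_n>0$ in every case.

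Let $\tau,I,X$ be as in (ii). By (F) we may enlarge $X$ so that it contains a rational $x$. By (i), all discrete maximizers for slopes in $X$ are within $o(n)$ of $n\tau$. Since $\liminf\Delta_n>0$, their parity is eventually constant on $X$, and it equals $\xi^+(I,x)$.

This bit depends only on $\tau$. Indeed, if $(I',x')$ also selects $\tau$, then $\tau$ is the unique maximizer on $I\cap I'$ for every slope between $x$ and $x'$, and the same argument applies. No point is a local maximum of one $g_x$ and a local minimum of another, since $B$ is nowhere Lipschitz. We have thus defined bits $\xi_\tau$ that satisfy (ii).

It remains to find their law. Take disjoint rational intervals $I^1,\dots,I^d$, each with a rational slope and a choice of maximum or minimum. Let $I^1_n=\{\alpha,\dots,\beta\}$, and make the replacement

$$(f_{\alpha+1},\dots,f_\beta)\longmapsto(f_\beta,f_{\alpha+1},\dots,f_{\beta-1}).$$

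This preserves the law of the data. It changes $B_n$ by at most $2/\sqrt n$ and leaves the walks on the other intervals unchanged. The new walk satisfies $S'_{j+1}=S_j+\varepsilon_\beta$ for $\alpha\le j<\beta$. So its extremum on $I_n^1$ changes by $\pm1$, unless the old extremum was attained at an endpoint. That exception has probability tending to zero.

The limiting joint law of $B$ and the $d$ bits is therefore invariant under flipping any one bit. Given $B$, these bits are independent and fair. Any finitely many distinct points of $\mathcal T$ are selected by such a family of intervals and slopes, which can be chosen from a countable list as a function of $B$. Hence the $\xi_\tau$ have the required law. □

### 4.3. Proof of Lemma 4.3

Call a slope $x$ *exceptional* if $g_x$ has two maximizers, or two minimizers, on some rational interval. Call an $s$-bar of $g_x$ *strict* if:

1. $x$ is not exceptional;
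2. each interior endpoint has, on the side away from the bar, a witness $c$ whose height differs from its own by more than $s_c$;
3. in the case of a boundary bar, $g_x$ does not touch, on the bar, the side of the strip opposite the interior endpoint.

*Only countably many $s$ admit a bar that is not strict.* There are countably many exceptional slopes. Each admits countably many bar heights, since a continuous function has countably many locally extreme values. So assume condition 1. All local extrema of $g_x$ in $(0,1)$ then lie in $\mathcal T$.

Suppose that condition 2 fails, say at a left endpoint $a$ that is a maximum. A left witness $c$ is then either 0 or a local minimum, and

$$g_x(a)-g_x(c)=s_c,\qquad g_x(a)-g_x(b)=s_b.$$

The left sides are affine in $x$ with slopes of opposite signs, so $(a,b,c)$ determines $s$.

Suppose that condition 3 fails, say at a point $c$ of a bar $[0,b]$ with $b$ a minimum. Then $c\in\mathcal T$ and $g_x(c)-g_x(b)=s=2(g_x(0)-g_x(b))$. The slopes $c-b$ and $-2b$ differ, so $(b,c)$ determines $s$. This proves the claim. From now on, fix an $s$ for which all bars are strict.

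*Critical scales produce residues.* Suppose that $k_n$ is critical for infinitely many $n$, and take $k_n$-bars $[a_n,b_n]$ of $S^{[x_n]}$. For large $A$, the function $g_A$ has no fall of $s/4$ and $g_{-A}$ has no rise of $s/4$. By (i) and monotonicity in the level, the $x_n$ are bounded.

Along a subsequence, the slopes and the rescaled bars and witnesses converge. The limit is an $s$-bar $[a,b]$ of some $g_x$, with endpoints of the same kinds. If $a$ is interior, choose a rational interval around it that lies strictly between its limiting witnesses. For large $n$, the point $a_n$ is an extremizer on the corresponding discrete interval. Condition 1, (F) and (ii) give $a_n\equiv\xi_a\pmod 2$. This is also true if $a$ is an end, and the same holds for $b$. By (3), $r\in\mathcal R_e(s)$.

*Residues produce critical scales.* Let $r$ be produced by an $s$-bar $[a,b]$ of $g_x$. Suppose first that it is interior, say with $a$ a maximum. Take witnesses $c<a$ and $c'>b$ as in condition 2. By condition 1, $a$ is the only maximizer on $[c,b]$ and $b$ is the only minimizer on $[a,c']$.

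Choose small rational intervals $I$ around $a$ and $I'$ around $b$. These strict inequalities and (i) give a $\delta>0$ with the following property. For large $n$ and all $|x'-x|\le\delta$, a maximizer of $S^{[x']}$ on $I_n$ and a minimizer on $I'_n$ are the endpoints of a bar of height

$$H_n(x')=\max_{I_n}S^{[x']}-\min_{I'_n}S^{[x']}.$$

By (F), after decreasing $\delta$, we have $H_n(x')/\sqrt n\to s-(x'-x)(b-a)$. So eventually $H_n(x-\delta)>k_n>H_n(x+\delta)$.

When the level passes a datum, each of the two extrema increases by at most 2, and by (ii) it keeps its parity. Thus $H_n$ moves in steps of $0$ or $\pm2$ through integers congruent to $\xi_b-\xi_a$ modulo 2. It therefore takes the value $k_n$, which is critical by Lemma 2.3.

For a boundary bar, condition 3 permits the same argument. The height is now twice the distance between one extremum and the end value of the walk. It moves in steps of $0$ or $\pm4$ through integers congruent to $2(\xi_b-\xi_a)$ modulo 4. □

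### 4.4. Proof of Lemma 4.4

We cut the path in two and write $c_1-c_0$ as an integral of squares, in the manner of reflection positivity.

The family $\{g_x\}$ is unchanged if $B$ is replaced by the bridge $W_t=B_t-tB_1$. In this subsection we write $g_x(t)=W_t+xt$. Let $M=\max|W|$, which is almost surely attained at a single point $\tau$. By symmetry we may assume that $W_\tau=M$.

*Large scales.* Let $\sigma$ be an $s$-maximum of $g_x$. Let $c$ be a right witness if $x\ge0$ and a left witness otherwise. Then $W_\sigma-W_c\ge s_c+|x||c-\sigma|$, and so

$$W_\sigma\ge\min(s-M,\,s/2)+|x||c-\sigma|.\tag{6}$$

For an $s$-minimum, the same holds with $-W$. Hence there are no bars for $s>2M$. This gives $c_e\le2\,\mathbb EM=\sqrt{2\pi}\ln2$, by the known mean of Kolmogorov's distribution.

Now let $s\uparrow2M$. By (6) there are eventually no $s$-minima, and all $s$-maxima tend to $\tau$. Their slopes tend to 0, since $W_\sigma-W_c\ge s/2$ keeps $|c-\sigma|$ bounded below. Both witnesses then stay a positive distance from $\sigma$, so $\tau$ lies between them. By (F), $\tau$ is the unique maximizer of $g_x$ on $[0,1]$ for small $x$. Thus eventually $\sigma=\tau$.

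For such $s$, the only possible bars are $[0,\tau]$ and $[\tau,1]$. The first is indeed a bar, for $x=-(M-s/2)/\tau$, with strip $[-s/2,s/2]$ and witnesses 0 and 1. In particular, $c_0>0$.

*Splitting the bars.* Let $s<2M$, and consider a strip $[y,y+s]$ with $g_x(\tau)\le y+s$. If $x\ge0$, then

$$g_x<y+s\ \text{ on }[0,\tau),\qquad g_x(0)<y+s/2.\tag{7}$$

If $x\le0$, the mirror image of (7) holds on $(\tau,1]$.

Each of the three kinds of left endpoint $a<\tau$ contradicts (7); for a minimum, use its left witness. So a bar with $a<\tau$ and $g_x(\tau)\le y+s$ has $x<0$. Likewise, a bar with $b>\tau$ and $g_x(\tau)\le y+s$ has $x>0$. Therefore no bar contains $\tau$ in its interior.

Next we show that the bars $[a,b]\subseteq[0,\tau]$ are determined by $W$ on $[0,\tau]$. The only condition that could involve the rest of the path is the existence of a right witness for $b$. Assume that the other conditions hold. If $g_x$ leaves the strip during $[b,\tau]$, the matter is settled by then. Otherwise $x<0$, and the mirror image of (7) applies. It shows that 1 is a witness if $b$ is at the top of the strip, and that no witness lies beyond $\tau$ if $b$ is at the bottom. This description does not involve the total length and is invariant under Brownian scaling. The bars in $[\tau,1]$ are given by the same rule, applied to the reversed path.

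*The difference is a product.* Let $A_{r,s}(\kappa)$ be the probability, given $W$ and $\xi_\tau=\kappa$, that no bar in $[0,\tau]$ produces $r$. Let $A'_{r,s}$ be the same function of the reversed right part. Replacing each bit $\xi$ on the right by $e-\xi$ modulo 2, we get

$$\mathbb P\big(r\notin\mathcal R_e(s)\mid W\big)=\frac12\sum_{\kappa\in\mathbb Z/2}A_{r,s}(\kappa)\,A'_{r,s}(e-\kappa).$$

Put $D_{r,s}=A_{r,s}(0)-A_{r,s}(1)$, and define $D'_{r,s}$ likewise. Then

$$\mathbb E[L_1-L_0\mid W]=\frac18\sum_{r}\int_0^{2M}D_{r,s}\,D'_{r,s}\,ds.\tag{8}$$

*The product averages to a square.* We use the decomposition of a Brownian bridge at its maximum [15]. The time $t$ and value $m$ of the maximum have density $2\sqrt{2\pi}\,\varphi_m(t)\varphi_m(1-t)$, where $\varphi_m$ is the density of the first passage time to $m$. Given these, the left part and the reversed right part are independent Brownian motions conditioned on their passage times.

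By Brownian scaling this has the following form. Let $X,X'$ be independent Brownian motions, stopped at their passage times $T,T'$ to 1. Join them back to back and rescale to unit duration, so that the maximum becomes $(T+T')^{-1/2}$. Under the weight $\sqrt{2\pi}\,(T+T')^{-1/2}$, the result is a Brownian bridge.

Set $D_{r,s}(X)=0$ unless $\min X>-1$. Allowing for the two signs of $W_\tau$, and rescaling $s$ in (8), we obtain

$$\begin{aligned}c_1-c_0&=\frac{\sqrt{2\pi}}4\sum_r\int_0^2\mathbb E\,\frac{D_{r,s}(X)\,D_{r,s}(X')}{T+T'}\,ds\\&=\frac{\sqrt{2\pi}}4\sum_r\int_0^2\!\!\int_0^\infty\Big(\mathbb E\big[e^{-zT}D_{r,s}(X)\big]\Big)^2dz\,ds.\end{aligned}\tag{9}$$

Fubini's theorem applies because $|D_{r,s}|\le1$ and $\mathbb E(T+T')^{-1}=1/4$.

On the event $\min X>-1$, the only bar in the left part is $[0,T]$ once $s$ is close enough to 2. It produces the residue $2\kappa$. Hence $D_{2,s}(X)\to1[\min X>-1]$ almost surely as $s\uparrow2$. By bounded convergence, the term $r=2$ of the integrand in (9) is positive for $z\le1$ and $s$ near 2. So $c_1>c_0$. □

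## 5. Fixed boundary conditions

**Theorem 5.1.** *Let $F$ be continuous and the boundary fixed. Let $d$ be the distance from $1/2$ to the interval with endpoints $F(f_1)$ and $F(f_n)$. Then $\mathbb E|K_n-nd|=O(\sqrt n)$. In particular, $\mathbb EK_n=n/12+O(\sqrt n)$.*

*Proof.* Critical scales are integers, so at most $R_n$ of them lie in $(0,R_n]$. Let $h>R_n$ and $v\ge1/2$. An optimal pattern has no run of ones that avoids both ends, since deleting it would save at least $h-R_n$. Its number of jumps is therefore determined, unless $\theta_1=\theta_n=1$, that is, unless $v<\min(f_1,f_n)$.

In that case the pattern is constant or has one run of zeros. Then $V_v$ has a kink at $h$ exactly when $h$ equals

$$H(v)=\max_{1\le a<b\le n-1}(S^v_b-S^v_a).$$

The levels $v<1/2$ are symmetric. In particular, $K_n\le R_n$ if $d=0$.

Suppose that $\min(f_1,f_n)=1/2+d$ with $d>0$, and let $N$ count the data in $(1/2,1/2+d)$. On $[1/2,1/2+d)$, the function $H$ is nondecreasing and has at most $N$ steps, each of size at most 2. It starts at or below $R_n$ and ends at or above $2N-R_n$. So it takes between $N-R_n$ and $N+1$ values above $R_n$, and $|K_n-N|\le R_n+1$. The case $\max(f_1,f_n)=1/2-d$ is the same.

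Given $f_1$ and $f_n$, the variable $N$ is binomial with parameters $n-2$ and $d$. Finally, $\mathbb ER_n=O(\sqrt n)$ and $\mathbb Ed=2\int_{1/2}^1(1-v)^2dv=1/12$. □

## 6. Binary data

**Theorem 6.1.** *Let the boundary be free, and let the data be independent bits with $\mathbb P(f_i=0)=p$ for a fixed $p\in(0,1)$. Then*

$$\mathbb EK_n\sim\Gamma(2/3)\,n^{1/3}\quad\text{if }p=\tfrac12,\qquad\mathbb EK_n=\frac{\ln n}{|\ln(p/(1-p))|}+O(1)\quad\text{otherwise}.$$

The gamma factor arises as it does in Karlin's occupancy problem [9].

*Proof.* There is only one nontrivial walk $S$. We may assume $p\ge1/2$, and we put $\omega=(1-p)/p$. Let $\mathcal N_k$ be the event that, by time $n$, the walk crosses some strip of width $k$ three times in succession without leaving it. The middle crossing is then a $k$-bar.

*Other bars are negligible.* A $k$-bar that does not yield $\mathcal N_k$ is either a boundary bar, or an interior bar with an endpoint that has no outer witness at height difference $k$. By reversal, suppose that this happens on the left. The walk then stays in the strip on $[0,b]$.

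Let $p=1/2$. For a boundary bar, stop the walk when it first reaches $S_b$, which is one of $\pm k/2$. For an interior bar, stop it when its range first equals $k$; it is then at height $S_b$. In both cases it must next retreat by $k/2$ before advancing by 1. This has probability $O(1/k)$. Summing over $k\le2n$ gives $O(\log n)$.

Let $p>1/2$. The walk must make a fall of $k/2$ that starts while its running maximum is at most $k$. This has probability at most $(k+1)\omega^{k/2}$, which is summable. In both cases it remains to estimate $\sum_k\mathbb P(\mathcal N_k)$.

*The biased case.* The event $\mathcal N_k$ includes a fall of $k$, so $\mathbb P(\mathcal N_k)\le n\omega^k$. This gives the upper bound.

For the lower bound, let $m\ge k$ and consider the walk between its first visits to $m$ and to $m+1$. With probability at least $(1-\omega)^2\omega^k$, it descends to $m-k$ and returns to $m$ without leaving $[m-k,m]$. Together with the preceding ascent, this is a triple crossing. These trials are independent. By Chebyshev's inequality, $S_n\ge(p-\frac12)n$ with probability $1-O(1/n)$. So for large $n$ and $k\le\log_{1/\omega}n$,

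$$1-\mathbb P(\mathcal N_k)\le\exp(-cn\omega^k)+O(1/n),$$

where $c>0$ depends only on $p$. The sum of the right side over these $k$ is $O(1)$.

*The fair case.* Let $T_0$ be the first time at which the range of the walk is $k$. Suppose that the walk is then at its maximum, the other case being symmetric. Let $T_1$ be the first later time at which it is $k$ below its maximum since $T_0$. Let $T_2$ be the first later time at which it is $k$ above its minimum since $T_1$, and continue alternately. Call the phase $[T_{j-1},T_j]$ *short* if its running extreme never moves from $S_{T_{j-1}}$.

We claim that $\mathcal N_k$ occurs exactly when some phase $j\ge2$ with $T_j\le n$ is short. For $j\geq 2$, the time $T_{j-1}$ completes the second of two successive crossings of one strip, and a short phase adds a third.

Conversely, take a triple crossing of $[y,y+k]$, say down, up, down. Let it begin at $t_0$, and let its crossings be first completed at $t_1<t_2<t_3$. No $T_i$ in $(t_0,t_1]$ completes a rise, since that rise would start before $t_0$ and be complete by $t_0$. Hence the phase running just after $t_1$ is waiting for a rise. Its running minimum is $y$, since a lower one would have ended the phase by $t_0$. So it ends at $t_2$, and the next phase is short and ends at $t_3$. This proves the claim.

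Up to sign, the phases are independent and identically distributed. Each is short with probability $1/(k+1)$. Its duration has mean $k(k+1)$ and variance $O(k^4)$, and $\mathbb ET_0=O(k^2)$. If $k\sim wn^{1/3}$ with $w>0$, the number of phases completed by time $n$, divided by $n/k^2$, therefore tends to 1 in probability. The wait for the first short phase is geometric, so

$$\mathbb P(\mathcal N_k)\to1-\exp(-w^{-3}).$$

A union bound over the starting time gives $\mathbb P(\mathcal N_k)\le2n/(k+1)^3$. By dominated convergence,

$$n^{-1/3}\sum_k\mathbb P(\mathcal N_k)\to\int_0^\infty\big(1-\exp(-w^{-3})\big)\,dw=\Gamma(2/3).\qquad\square$$

## 7. Comparison with the time trials

The trials in [12] count the solutions stored by one implementation, and the distribution of the data is not specified. The following comparisons are therefore only illustrations.

For general data and a free boundary (Table 6 of [12]), the averages at lengths 640, 1280, 2560 and 5120 are $1.19$, $1.17$, $1.16$ and $1.18$ times the square root of the length. These lengths all have the same parity, so the trials could not reveal the second constant in Theorem 4.1.

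For a fixed boundary (Table 4), the average at length 5120 is 418. The leading term of Theorem 5.1 is 427.

The binary signals of Table 7 have about $0.33$ clusters per sample, which suggests a coin with $p\approx0.79$. Theorem 6.1 then predicts about $0.51$ more solutions for each doubling of the length. The last three doublings in that table add $0.49$, $0.49$ and $0.55$.

## 8. Summary

We identified the critical scales of (1), for a free boundary, with the heights of bars in a family of coupled walks. For independent, identically distributed data, their expected number has order $\log n$ for a biased coin, $n^{1/3}$ for a fair coin, and $\sqrt n$ for a continuous distribution. In the continuous case, fixing the boundary raises the order to $n$.

For continuous data and a free boundary, the limit law depends on the parity of $n$, and (9) expresses the gap between the two means. We have not found closed forms for $c_0$ and $c_1$. Our arguments rest on the decomposition into levels, so they do not cover the nonconvex functionals of [12] for nonbinary data.
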